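\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\rup}{\overline{\rho}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rfree}{\overline{\rho}_{\mathrm{free}}}
\newcommand{\tail}{\overline{\nu}}
\allowdisplaybreaks

\begin{document}

\title[Dividend restrictions and the risk of ruin]{Dividend restrictions and the risk of ruin in a L\'evy model}
\author{Claude}
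\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether restricting dividends makes a company safer once it has re-optimized, risk being measured by the probability of ruin discounted at the shareholders' rate. In a spectrally negative L\'evy model with a log-convex jump density, and for initial capital up to de Finetti's barrier, we prove that this risk is not increased by any restriction or cost that eases with capital and lets the company suspend its payments and start afresh. The restriction may depend on the whole past, and its optimal strategy need not be known. For nondecreasing bounds on the dividend rate, the result holds for every initial capital. The hypothesis on the model is sharp among compound Poisson jump parts with a continuous, strictly decreasing claim density: if there are upward jumps, or if log-convexity fails, a constant bound increases the risk for suitable parameters. Commitments act in the opposite direction. In a Brownian model with positive drift, low initial capital and a high enough ceiling, ratcheting and drawdown constraints strictly increase the risk, whereas a linear bound strictly decreases it.
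\end{abstract}

\maketitle

\section{Introduction and main results}

Many variants of de Finetti's dividend problem restrict the payments, or make them costly, in order to obtain a more realistic or more prudent policy. However, a restricted company adapts. When the dividend rate is bounded by a multiple of the surplus in a Brownian model, Renaud and Simard \cite{RS} show that payments start below de Finetti's barrier. The restricted company thus keeps more capital in good times, but it also pays in states where the unrestricted company would not. In this paper, we study the net effect on ruin. We do so for a whole class of restrictions at once, without solving the corresponding control problems.

\subsection{Model and problem formulation}

Let $X$ be a L\'evy process with $X_0=0$, $\e[X_1^+]<\infty$ and Gaussian coefficient $\sigma\geq0$, whose paths are not monotone. Let $N$ be an independent Poisson process, which can be used to model decision times. We work with the usual augmentation $(\mathcal F_t)$ of the filtration generated by $(X,N)$, and we fix a discount rate $q>0$.

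A strategy $\pi$ for the initial capital $x\geq0$ is an adapted, nondecreasing and right-continuous process $L$ with $L_{0-}=0$. The controlled surplus and the ruin time are
$$
U_t=x+X_t-L_t,\qquad \tau=\inf\{t\geq0\colon U_t<0\}.
$$
A lump sum cannot exceed the surplus, i.e., $U_t\geq0$ whenever $t\leq\tau$ and $\Delta L_t>0$. The \emph{discounted ruin probability} of $\pi$ is
$$
\rho_\pi(x)=\e\left[\ee^{-q\tau}\right],
$$
with $\ee^{-\infty}=0$. Note that $(1-\rho_\pi(x))/q$ is the value of a bond paying a unit coupon until ruin.

We describe a restriction by the present value $\Gamma_t=\Gamma_t(U,L,N)\in[-\infty,\infty)$ that shareholders derive from the payments made during $[0,t]$. It is a jointly measurable function of $t$ and of the paths on $[0,t]$, and the value $-\infty$ marks forbidden payments. With $\Gamma_\infty=\limsup_{t\to\infty}\Gamma_t$, set
$$
v_\pi(x)=\e[\Gamma_\tau],\qquad V(x)=\sup_\pi v_\pi(x).
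$$
Let $\theta_s(U,L,N)=(U_{s+\cdot},\,L_{s+\cdot}-L_{s-},\,N_{s+\cdot}-N_s)$ be the paths as seen by a company founded at time $s$.

\begin{defi}[Payout regimes]
We call $\Gamma$ a \emph{regime} if $V(y)>0$ for some $y>0$ and if, for all paths:
\begin{itemize}
\item[(R1)] $\Gamma_t\leq\int_{[0,t]}\ee^{-qs}\dd L_s$;
\item[(R2)] $\Gamma_t(U+\varepsilon,L,N)\geq\Gamma_t(U,L,N)$ for every $\varepsilon>0$;
\item[(R3)] if $L=0$ on $[0,s)$, then $\Gamma=0$ on $[0,s)$ and $\Gamma_{s+t}\geq\ee^{-qs}\,\Gamma_t\circ\theta_s$ for all $t\geq0$.
\end{itemize}
A regime is \emph{flexible} if, whenever $r<s$ and $L$ is constant on $[r,s)$, we have $\Gamma\geq\Gamma_r$ on $[r,s)$ and
$$
\Gamma_{s+t}\geq\Gamma_r+\ee^{-qs}\,\Gamma_t\circ\theta_s,\qquad t\geq0 .
$$
A regime is \emph{binding} if it forbids lump sums, does not depend on $U$, and satisfies
$$
\Gamma_{s+t}\leq\Gamma_s+\ee^{-qs}\,\Gamma_t\circ\theta_s,\qquad s,t\geq0 .
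$$
\end{defi}

In words, a regime creates no money, does not penalize capital, and lets the company postpone its first payment. Under a flexible regime, the company can pause at no cost, after which it is treated at least as well as a new company. Under a binding regime, its past can only tie its hands.

Equality in (R1) gives de Finetti's problem, which we call the \emph{free} regime. A constraint is turned into a regime by keeping this equality as long as the constraint has been respected, and setting $\Gamma_t=-\infty$ otherwise. The following regimes are flexible.
\begin{itemize}
\item \emph{Rate bounds}: $\dd L_t=\ell_t\dd t$ with $0\leq\ell_t\leq F(U_t)$, where $F\geq0$ is nondecreasing and not identically zero. These include constant bounds \cite{JS,KLP}, the linear bound $F(u)=Ku$ of \cite{RS}, and the concave bounds of \cite{LocR,GMRR}.
\item Fixed transaction costs \cite{JS,Lo09}, payments only at the jump times of $N$ \cite{NPYY}, solvency constraints \cite{Pau}, and taxes whose rate decreases with the surplus.
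\item Path- or time-dependent rules, such as an allowance $L_t\leq\int_0^tF(U_s)\dd s$ that can be carried forward, or a ban on dividends up to a fixed date.
\end{itemize}
The main example of a binding regime is the \emph{drawdown regime} with ratio $\alpha\in[0,1]$ and ceiling $\delta>0$ \cite{AAM22,AAM23}:
$$
\dd L_t=\ell_t\dd t,\qquad \alpha M_t\leq\ell_t\leq\delta\ \text{ a.e.},\qquad M_t=\operatorname*{ess\,sup}_{s\leq t}\ell_s .
$$
It is a constant bound if $\alpha=0$ and a ratcheting constraint if $\alpha=1$.

In this generality, an optimal strategy need not exist or be unique. Hence, we define
$$
\rup(x)=\lim_{\eta\downarrow0}\,\sup\{\rho_\pi(x)\colon v_\pi(x)\geq V(x)-\eta\},
$$
and we define $\rlo(x)$ in the same way with an infimum. Every optimal strategy satisfies $\rlo(x)\leq\rho_\pi(x)\leq\rup(x)$. For the free regime, we write $\rfree$ instead of $\rup$.

\subsection{Main results}

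Our first result is proved under the following assumption.
\begin{itemize}
\item[(LC)] $X$ has no upward jumps, and the L\'evy measure $\nu$ of the claims, i.e., of the jumps of $-X$, is either zero or has a log-convex density $n$ on $(0,\infty)$.
\end{itemize}
This covers Brownian motion, stable processes, and Pareto or mixed exponential claims. Let $W$ be the $q$-scale function of $X$ and let $c^\ast$ be the point where $W'$ is minimal; see Section~\ref{S:scale}. Under (LC), the barrier strategy at $c^\ast$ is optimal in the free regime \cite[Theorem~3.1]{KRS} (see \cite{JS} if $\nu=0$). Denote its discounted ruin probability by $\rho^\ast$.

\begin{theorem}\label{T:flexible}
Assume {\rm (LC)}. The following hold:
\begin{itemize}
\item[(i)] For every flexible regime and every $x\in[0,c^\ast]$, we have $\rup(x)\leq\rho^\ast(x)$.
\item[(ii)] For every rate bound, this inequality holds for all $x\geq0$.
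\item[(iii)] For every linear bound, it is strict if $\sigma>0$ and $0<x\leq c^\ast$.
\end{itemize}
\end{theorem}

So, on $[0,c^\ast]$, de Finetti's barrier strategy is the riskiest of all optimal responses to flexible regimes. For binding regimes in a Brownian model, the inequality is reversed.

\begin{theorem}\label{T:binding}
Let $X_t=\mu t+\sigma B_t$, where $\mu,\sigma>0$ and $B$ is a standard Brownian motion.
\begin{itemize}
\item[(i)] For every binding regime and every $x>0$ such that $V/W$ is constant on $(0,x]$, we have $\rlo(x)\geq\rho^\ast(x)$.
\item[(ii)] For a drawdown regime with $\delta>q\sigma^2/(2\mu)$, there exists $b>0$ such that, for $0<x\leq b$,
$$
\rlo(x)=\rup(x)=\rho^\ast(x)\quad\text{if $\alpha=0$},\qquad\qquad\rlo(x)>\rho^\ast(x)\quad\text{if $\alpha>0$}.
$$
\end{itemize}
\end{theorem}

The condition in (i) says that a company with capital below $x$ loses nothing by paying no dividends until its surplus reaches $x$.

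Our last result shows that neither half of (LC) can be dropped, even for constant bounds.

\begin{theorem}\label{T:sharp}
Let $J$ be a compound Poisson process with $\e[J_1^+]<\infty$. Assume one of the following:
\begin{itemize}
\item[(a)] $J$ has upward jumps;
\item[(b)] $J$ has no upward jumps, and its claims have a continuous density which is strictly decreasing on $(0,\infty)$ but not log-convex;
\item[(c)] $J$ has no upward jumps, and its claims have a continuous density which is strictly decreasing on some half-line and log-convex on no half-line.
\end{itemize}
Then there exist $\mu>0$, $\sigma\geq0$, $q>0$, $x\geq0$ and a constant rate bound such that, in the model $X_t=\mu t+\sigma B_t+J_t$, we have $\rlo(x)>\rfree(x)$.
\end{theorem}

In cases (b) and (c), our examples have $\sigma=0$ and $x=0$. Case (c) includes gamma and Weibull claims with shape parameter greater than one. Since $\rho^\ast\leq\rfree$, Theorems~\ref{T:flexible}(ii) and~\ref{T:sharp} give a characterization.

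\begin{corollary}
Let $J$ be a compound Poisson process with $\e[J_1^+]<\infty$ whose claims, if any, have a continuous and strictly decreasing density on $(0,\infty)$. The following are equivalent:
\begin{itemize}
\item[(i)] in every non-monotone model $X_t=\mu t+\sigma B_t+J_t$, for all $q>0$ and $x\geq0$, every rate bound satisfies $\rup(x)\leq\rfree(x)$;
\item[(ii)] the same holds for every constant rate bound;
\item[(iii)] $J$ has no upward jumps and its claim density, if any, is log-convex.
\end{itemize}
\end{corollary}

\subsection{Related literature}

The linear strategy was proposed in \cite{AW} as a way to make dividends regular, and \cite{RS} found a control problem for which a delayed version of it is optimal. That paper, its extensions \cite{LocR,GMRR} and the other works cited with the examples above are mainly concerned with finding the optimal strategy for one given regime. Solvency is one of their motivations: in \cite{KLP}, for instance, a constant bound is justified by the fact that a low enough ceiling leaves a positive probability of surviving forever.

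The Laplace transform of the ruin time under a given barrier or threshold strategy is classical \cite{AKP,GS}. It enters the objective in \cite{TA} and is constrained in \cite{HJM}. In our problem, the company gives it no weight. The closest works in spirit that we know of are \cite{LL}, where a solvency constraint can induce the owners to stop injecting capital, and \cite{AWZ}, where a no-dividend band is compared with other designs in terms of value and survival. Each studies a specific rule by solving the associated control problem.

Two ingredients of our proofs have known antecedents. Comparing nearby initial capitals by letting one controller imitate the other is a classical device in singular control \cite{KS}. Log-convexity was brought to de Finetti's problem in \cite{KRS}, following \cite{Lo08}, and it is shown in \cite{LoR} that $W'$ is log-convex when the tail of $\nu$ is; a discrete ancestor of that result is in \cite{dBE}. Proposition~\ref{P:convex} below is an inequality of the next order.

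We proceed as follows. Section~\ref{S:scale} contains the analytical result on scale functions. Sections~\ref{S:flexible}, \ref{S:binding} and~\ref{S:sharp} prove the three theorems, and Section~\ref{S:discussion} discusses their meaning and their limits. Two technical arguments are deferred to the appendices.

\section{Scale functions}\label{S:scale}

\subsection{Preliminaries on spectrally negative L\'evy processes}

Assume (LC). The facts recalled here can be found in \cite{AKP} and \cite[Chapter~8]{Kyp}. Let $\psi(\lambda)=\log\e[\ee^{\lambda X_1}]$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\lambda)-q)$ for large $\lambda$. As $\nu$ has no atoms, $W$ is continuously differentiable on $(0,\infty)$. Moreover, $W'>0$ and $W'(\infty)=\infty$. We write $W'(0)=W'(0+)$ and $Z(z)=1+q\int_0^zW(y)\dd y$.

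Let $0\leq z\leq y$, with $y>0$, and let $T$ be the exit time of $z+X$ from $[0,y]$. Then
\begin{equation}\label{eq:exit}
\e\left[\ee^{-qT};\,z+X_T=y\right]=W(z)/W(y),
\end{equation}
and the processes $\ee^{-qt}W(z+X_t)$ and $\ee^{-qt}Z(z+X_t)$, stopped at $T$, are martingales.

Set
$$
R=W/W',\qquad \beta=W''/W',\qquad R^\ast=R(c^\ast).
$$
For the barrier strategy at $c^\ast$, we have
\begin{equation}\label{eq:rhostar}
\rho^\ast(x)=Z(x)-qR^\ast W(x),\qquad 0\leq x\leq c^\ast,
\end{equation}
and $\rho^\ast(x)=\rho^\ast(c^\ast)$ for $x>c^\ast$. We put $\rho^\ast=1$ on $(-\infty,0)$, so that $\rho^\ast$ is nonincreasing on $\reals$.

\subsection{A convexity property}

We show that the planar curve $z\mapsto(\beta(z),R(z))$ is convex, starting with a smooth case.

\begin{lemma}\label{L:smooth}
Let $X$ be a Cram\'er--Lundberg process with premium rate $p>0$. Assume that its L\'evy density $n$ is positive, integrable and smooth on $[0,\infty)$, with $(\log n)''>0$. Then, on $[0,\infty)$,
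$$
R'>0,\qquad\beta'>0\qquad\text{and}\qquad(R'/\beta')'>0 .
$$
\end{lemma}

\begin{proof}
Let $\tail(z)=\nu(z,\infty)$ and $k=q+\tail$, so that $k'=-n$. Inverting the Laplace transform gives $pW=1+k*W$, where $*$ denotes convolution on $[0,\infty)$. In particular, $W$ is smooth on $[0,\infty)$ and $W(0)=1/p$. By differentiation, any function $f=a_0W+a_1W'+a_2W''$ satisfies
\begin{equation}\label{eq:renewal}
pf=g+k*f,\qquad g=a_0+a_3k-(a_2/p)\,n,
\end{equation}
with $a_3=a_1W(0)+a_2W'(0)$. Therefore
\begin{equation}\label{eq:renewal2}
pf'=g'+k(0)f-n*f,\qquad pf''=g''+k(0)f'-n(0)f-n'*f .
\end{equation}
Set $\xi=n'/n$ and $\chi=n/k$. We have $\xi'>0$, and $\xi<0$ because $n$ is integrable. From $n(z)=-\int_z^\infty\xi(y)n(y)\dd y\leq-\xi(z)\tail(z)$, we get $n'\tail+n^2\leq0$. Hence $\chi'=(n'k+n^2)/k^2<0$.

We prove the three inequalities in turn. Each time, we suppose that the inequality fails and let $c\geq0$ be the first point where it does.

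First, take $f=W'\cdot(R-R(c))$. Then $f\leq0$ on $[0,c]$, $f(c)=0$ and $g'=R(c)n/p$. By~\eqref{eq:renewal2},
$$
pW'(c)R'(c)=pf'(c)=g'(c)-(n*f)(c)>0,
$$
which is a contradiction.

Second, take $f=W'\cdot(\beta-\beta(c))$. Again $f\leq0$ on $[0,c]$ and $f(c)=0$. Now $g=a_3k-n/p$, so that $g'+\chi g=-k\chi'/p$. By~\eqref{eq:renewal} and~\eqref{eq:renewal2},
\begin{align*}
pW'(c)\beta'(c)&=pf'(c)+\chi(c)\,pf(c)\\
&=-\frac{k(c)\chi'(c)}{p}-\int_0^cf(y)k(c-y)\left[\chi(c-y)-\chi(c)\right]\dd y>0,
\end{align*}
which is a contradiction.

Third, let $\gamma=R'/\beta'>0$ and take
$$
f=W'\cdot\left[R-R(c)-\gamma(c)(\beta-\beta(c))\right].
$$
The bracket vanishes at $c$, and its derivative $\beta'\cdot(\gamma-\gamma(c))$ is nonpositive on $[0,c]$. Thus $f\geq0$ on $[0,c]$, $f(c)=f'(c)=0$ and $f''(c)=W'(c)\beta'(c)\gamma'(c)$. Here $g=1+a_3k+\gamma(c)n/p$, so that $g''-\xi g'=\gamma(c)n\xi'/p$. By~\eqref{eq:renewal2},
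\begin{align*}
pf''(c)&=pf''(c)-\xi(c)\,pf'(c)\\
&=\frac{\gamma(c)n(c)\xi'(c)}{p}+\int_0^cf(y)n(c-y)\left[\xi(c)-\xi(c-y)\right]\dd y>0 .
\end{align*}
This gives $\gamma'(c)>0$, a last contradiction.
\end{proof}

\begin{proposition}\label{P:convex}
Under {\rm (LC)}, $W'$ has a unique minimizer $c^\ast$ in $[0,\infty)$. There exists $\kappa\geq0$, with $\kappa>0$ if $c^\ast>0$, such that $Z-qR^\ast W-\kappa W'$ is nondecreasing on $(0,\infty)$.
\end{proposition}

\begin{proof}
In Appendix~\ref{A:approx}, we show that $W'$ is convex and that, on the set $D$ where $W'$ is differentiable, $(\beta,R)$ is a pointwise limit of pairs to which Lemma~\ref{L:smooth} applies. So $R$ and $\beta$ are nondecreasing on $D$, whose complement in $(0,\infty)$ is countable. Moreover, for $z_1<z_2<z_3$ in $D$, writing $R_i=R(z_i)$ and $\beta_i=\beta(z_i)$,
\begin{equation}\label{eq:chord}
(R_2-R_1)(\beta_3-\beta_2)\leq(R_3-R_2)(\beta_2-\beta_1).
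\end{equation}
Note also that $R'=1-R\beta\geq1$ wherever $\beta\leq0$. If $W'$ were constant on an interval, we would contradict~\eqref{eq:chord} by taking $z_1,z_2$ inside it and $z_3$ large. Hence the minimizer is unique, $\beta<0$ to its left and $\beta>0$ to its right.

The derivative of $Z-qR^\ast W-\kappa W'$ is $W'\cdot[q(R-R^\ast)-\kappa\beta]$ on $D$. If $c^\ast=0$, we can take $\kappa=0$. If $c^\ast>0$, fix $z_1<c^\ast<z_3$ and let $z_2\uparrow c^\ast$ in~\eqref{eq:chord}. Since $\beta_2<0$, we obtain
$$
0<\frac{R^\ast-R_1}{-\beta_1}\leq\frac{R_3-R^\ast}{\beta_3}.
$$
It suffices to let $\kappa/q$ be the supremum of the first ratio over $z_1$.
\end{proof}

\section{A comparison lemma and proof of Theorem~\ref{T:flexible}}\label{S:flexible}

Assume (LC). For a given regime, set $A(y)=V(y)/W(y)$ for $y>0$. A company with capital $z\leq y$ can pay nothing until its surplus reaches $y$, and then follow a nearly optimal strategy. By (R3) and~\eqref{eq:exit},
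\begin{equation}\label{eq:wait}
V(z)\geq A(y)W(z),\qquad 0\leq z\leq y .
\end{equation}
In particular, $A$ is nonincreasing, nonnegative, and positive near $0$.

We will also use a standard consequence of the strong Markov property. If $T\leq\tau$ is a stopping time at which no lump sum is paid then, given $\mathcal F_T$ and on $\{T<\infty,\,U_T\geq0\}$, the payments made after $T$ form a strategy for the initial capital $U_T$. We call it the continuation of the strategy at $T$.

The next lemma is the only place where optimality enters the proof of Theorem~\ref{T:flexible}(i). It limits the probability that a good strategy is ruined by a small deficit.

\begin{lemma}\label{L:comparison}
Consider a flexible regime, and let $\varepsilon>0$ be such that $A(\varepsilon)>0$. For every $x\geq0$ and every strategy $\pi$,
\begin{equation}\label{eq:comparison}
\e\left[\ee^{-q\tau}W(U_\tau+\varepsilon)\right]\leq W(x+\varepsilon)-W(x)+\frac{V(x)-v_\pi(x)}{A(\varepsilon)} .
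\end{equation}
\end{lemma}

\begin{proof}
Fix $y>\varepsilon$. A company with capital $x+\varepsilon$ can make the same payments as $\pi$ on $[0,\tau]$. By (R2), they are worth at least $\Gamma_\tau$ to it. At time $\tau$, its surplus is $U_\tau+\varepsilon\leq\varepsilon$. If this is nonnegative, let it pause until its surplus reaches $y$, and then start a nearly optimal strategy for the capital $y$. By flexibility and~\eqref{eq:exit},
$$
V(x+\varepsilon)\geq v_\pi(x)+A(y)\,\e\left[\ee^{-q\tau}W(U_\tau+\varepsilon)\right].
$$
This holds for every $\varepsilon>0$, so $V$ is nondecreasing and $A(y)\geq V(\varepsilon)/W(y)$. Letting $y\downarrow\varepsilon$, we get
\begin{equation}\label{eq:reserve}
V(x+\varepsilon)\geq v_\pi(x)+A(\varepsilon)\,\e\left[\ee^{-q\tau}W(U_\tau+\varepsilon)\right].
\end{equation}
It remains to check that
$$
V(x+\varepsilon)-V(x)\leq A(\varepsilon)\left(W(x+\varepsilon)-W(x)\right).
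$$
If $x\geq\varepsilon$, this follows from $A(x+\varepsilon)\leq A(x)\leq A(\varepsilon)$. If $x<\varepsilon$, it follows from $A(x+\varepsilon)\leq A(\varepsilon)$ and $V(x)\geq A(\varepsilon)W(x)$.
\end{proof}

\subsection{Proof of (i)}

Take $\kappa$ from Proposition~\ref{P:convex} and $\varepsilon$ as in Lemma~\ref{L:comparison}. For $z\in\reals$, define
$$
H(z)=\int_0^\varepsilon\left(Z-qR^\ast W\right)(z+s)\,\dd s-\kappa\left(W(z+\varepsilon)-W(z)\right).
$$
This function is right-continuous and bounded on $(-\infty,1]$. By Proposition~\ref{P:convex}, it is nondecreasing on $[0,\infty)$. We claim that, for every strategy,
\begin{equation}\label{eq:super}
\e\left[\ee^{-q\tau}H(U_\tau)\right]\leq H(x).
\end{equation}
Let $H_\eta(z)$ be the average of $H(z+s)$ against a smooth probability density supported in $s\in[\eta,2\eta]$. It is a smooth (signed) mixture of the functions $W(\cdot+s)$ and $Z(\cdot+s)$ with $s\geq\eta$. By the martingale properties recalled after~\eqref{eq:exit}, we have $(\mathcal L-q)H_\eta=0$ on $[0,\infty)$, where $\mathcal L$ is the generator of $X$. Up to time $\tau$, dividends are paid at nonnegative levels, where $H_\eta$ is nondecreasing. By It\^o's formula, $\ee^{-q(t\wedge\tau)}H_\eta(U_{t\wedge\tau})$ is then a local supermartingale, with initial value at most $H_\eta(x)$. It is bounded below, so Fatou's lemma gives~\eqref{eq:super} for $H_\eta$. The claim follows by bounded convergence as $\eta\downarrow0$.

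Since $Z\geq1$, $W\geq0$, and both functions are nondecreasing, we have, for all $z\in\reals$,
$$
\varepsilon-(qR^\ast\varepsilon+\kappa)W(z+\varepsilon)\leq H(z)\leq\varepsilon\left(Z(z+\varepsilon)-qR^\ast W(z)\right)-\kappa\left(W(z+\varepsilon)-W(z)\right).
$$
Insert these bounds in~\eqref{eq:super} and apply~\eqref{eq:comparison}. The terms $\kappa(W(x+\varepsilon)-W(x))$ cancel. After division by $\varepsilon$, and using~\eqref{eq:rhostar}, we find that, for $0\leq x\leq c^\ast$,
\begin{equation}\label{eq:main}
\rho_\pi(x)\leq\rho^\ast(x)+\omega(\varepsilon)+C_\varepsilon\left(V(x)-v_\pi(x)\right),\qquad C_\varepsilon=\frac{qR^\ast+\kappa/\varepsilon}{A(\varepsilon)},
\end{equation}
where
$$
\omega(\varepsilon)=\max_{0\leq z\leq c^\ast}\left\{Z(z+\varepsilon)-Z(z)+qR^\ast\left(W(z+\varepsilon)-W(z)\right)\right\}.
$$
Hence $\rup(x)\leq\rho^\ast(x)+\omega(\varepsilon)$, and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. \qed

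\subsection{Proof of (ii)}

Let $x>c^\ast$, let $\pi$ respect the rate bound, and set $T=\inf\{t\colon U_t\leq c^\ast\}$. Let $\tilde v$ be the value of the continuation at $T$, with $\tilde v=V(U_T)=0$ if $U_T<0$. Then $v_\pi(x)=\e[\Gamma_T+\ee^{-qT}\tilde v]$.

At time $T$, the company could instead pause until its surplus reaches the next multiple of $1/j$, and act almost optimally from there. Since $V$ is nondecreasing, $\liminf_{y\downarrow z}A(y)W(z)\geq V(z)$; this includes the case $W(z)=0$, in which ruin is immediate. Letting $j\to\infty$ gives $V(x)\geq\e[\Gamma_T+\ee^{-qT}V(U_T)]$, that is,
$$
\e\left[\ee^{-qT}\left(V(U_T)-\tilde v\right)\right]\leq V(x)-v_\pi(x).
$$
Applying~\eqref{eq:main} to the continuation, we deduce that
$$
\rho_\pi(x)\leq\e\left[\ee^{-qT}\rho^\ast(U_T)\right]+\omega(\varepsilon)+C_\varepsilon\left(V(x)-v_\pi(x)\right).
$$
Let $U^\ast$ and $\tau^\ast$ be the surplus and the ruin time of the barrier strategy started from $x$ and driven by the same $X$. As $L$ is continuous, $U_T\geq c^\ast+\Delta X_T\geq U^\ast_T$ on $\{T<\infty\}$. Since $\rho^\ast$ is nonincreasing and at most $1$,
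$$
\e\left[\ee^{-qT}\rho^\ast(U_T)\right]\leq\e\left[\ee^{-q\tau^\ast};\,\tau^\ast<T\right]+\e\left[\ee^{-qT}\rho^\ast(U^\ast_T);\,T\leq\tau^\ast\right]=\rho^\ast(x).
$$
We conclude as in (i). \qed

\subsection{Proof of (iii)}

Under a linear bound, the extra capital $\varepsilon$ in Lemma~\ref{L:comparison} also allows larger payments. We use this to improve~\eqref{eq:reserve}. Here $\kappa>0$, because $c^\ast>0$. As $\sigma>0$, the function $W$ is Lipschitz on $(-\infty,1]$, say with constant $w$. Also, $A\leq A^\ast:=1/W'(c^\ast)$, by (R1) and the fact that the value in the free regime is $A^\ast W$ on $[0,c^\ast]$.

Let $Y$ solve $\dd Y_t=\dd X_t-KY_t\dd t$, and let $\zeta_y=\inf\{t\colon Y_t\leq0\}$ when $Y_0=y$. If $\pi$ respects the bound and $U_0=Y_0$, then $\dd(U-Y)\geq-K(U-Y)\dd t$, so $U\geq Y$ up to ruin. Since $\zeta_y\to\infty$ in probability as $y\to\infty$, we can fix $m>x$ such that
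$$
\eta_1:=\e\left[\int_0^{1\wedge\zeta_m}\ee^{-qs}\dd s-A^\ast w\,\ee^{-q\zeta_m}\right]>0 .
$$
Let $T$ be the time at which $U$ reaches $m$. As $\sigma>0$, the process $Y$ started from $x$ reaches $m$ before $\zeta_x$ with positive probability. Thus $\e[\ee^{-qT};T<\tau]\geq\eta_2>0$, with $\eta_2$ independent of $\pi$.

Let $\varepsilon\leq1$ and $K_1=K/(1+K)$. In the proof of Lemma~\ref{L:comparison}, let the richer company pay at the additional rate $K_1\varepsilon$ during $[T,(T+1)\wedge\tau]$. Its surplus stays above $U+(1-K_1)\varepsilon$, and $K(1-K_1)=K_1$, so it respects the bound. The term $W(U_\tau+\varepsilon)$ in~\eqref{eq:reserve} decreases by at most $wK_1\varepsilon\ind_{\{T<\tau\}}$. Given $\mathcal F_T$, the time $\tau-T$ dominates a copy of $\zeta_m$. Consequently, \eqref{eq:reserve} holds with $K_1\eta_1\eta_2\varepsilon$ added to $v_\pi(x)$, and so does~\eqref{eq:main}. Letting $\varepsilon\downarrow0$, we obtain
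$$
\rup(x)\leq\rho^\ast(x)-\kappa K_1\eta_1\eta_2/A^\ast<\rho^\ast(x). \qed
$$

\section{Binding regimes and proof of Theorem~\ref{T:binding}}\label{S:binding}

Let $X_t=\mu t+\sigma B_t$ with $\mu,\sigma>0$, and set $a=\sigma^2/2$. Then $c^\ast>0$, $W(0)=0$ and $W$ is concave on $[0,c^\ast]$. On this interval, both $\rho^\ast$ and $W'/W'(0)$ solve $af''+\mu f'-qf=0$ with $f(0)=1$ and $f'(c^\ast)=0$, so they coincide. As $W'$ is minimal at $c^\ast$,
\begin{equation}\label{eq:BMrho}
W'(x)/W'(0)\geq\rho^\ast(x),\qquad x\geq0 .
\end{equation}
Without dividends, the discounted ruin probability is $\ee^{-rx}$, where $r>0$ solves $ar^2-\mu r=q$.

\subsection{Proof of (i)}

This time, a poorer company imitates $\pi$. Write $V=A_0W$ on $(0,x]$, where $A_0>0$. Let $v_\pi(x)>-\infty$, so that $L$ is continuous up to ruin. Fix $0<\varepsilon<x$ and set $T=\inf\{t\colon U_t<\varepsilon\}$. A company with capital $x-\varepsilon$ that makes the same payments is ruined at $T$. As $\Gamma$ does not depend on $U$, we get $\e[\Gamma_T]\leq V(x-\varepsilon)$.

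On $\{T<\infty\}$, we have $U_T=\varepsilon$, and the continuation at $T$ has a value $\tilde v\leq V(\varepsilon)$. Since the regime is binding,
$$
v_\pi(x)\leq V(x-\varepsilon)+\e\left[\ee^{-qT}\tilde v\right].
$$
Dividends can only hasten ruin after $T$, so $\rho_\pi(x)\geq\ee^{-r\varepsilon}\e[\ee^{-qT}]$. Together, these inequalities give
\begin{equation}\label{eq:lower}
\ee^{r\varepsilon}\rho_\pi(x)\geq\frac{W(x)-W(x-\varepsilon)}{W(\varepsilon)}-\frac{V(x)-v_\pi(x)}{V(\varepsilon)}+\e\left[\ee^{-qT}\left(1-\frac{\tilde v}{V(\varepsilon)}\right)\right].
\end{equation}
The last term is nonnegative. Let $v_\pi(x)\to V(x)$, then let $\varepsilon\downarrow0$ and use~\eqref{eq:BMrho}. \qed

\subsection{Proof of (ii)}

Paying at rate $\delta$ until ruin, from capital $y$, has value $(\delta/q)(1-\ee^{-sy})$, where $s>0$ solves $as^2+(\delta-\mu)s=q$. The assumption $\delta>aq/\mu$ means that $s<\mu/a$. Hence
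$$
A(0+)W'(0)\geq\delta s/q=1+s(\mu-as)/q>1 .
$$
We can thus fix $b\in(0,c^\ast)$ and $\eta>0$ such that $A(b)W'\geq1+\eta$ on $[0,b]$.

Consider a strategy that respects the constraint and starts from $y\in(0,b]$. Let $S$ be the exit time of its surplus from $(0,b)$. Since the regime is binding, and by It\^o's formula, its value is at most
\begin{equation}\label{eq:local}
\e\left[\int_0^S\ee^{-qt}\ell_t\dd t+\ee^{-qS}A(b)W(U_S)\right]\leq A(b)W(y)-\eta\,\e\left[\int_0^S\ee^{-qt}\ell_t\dd t\right].
\end{equation}
With~\eqref{eq:wait}, this shows that $V=A(b)W$ on $(0,b]$, so (i) applies to every $x\in(0,b]$. If $\alpha=0$, the regime is also flexible, and Theorem~\ref{T:flexible} gives the equality.

Now let $\alpha>0$. We bound the last term of~\eqref{eq:lower} away from zero, uniformly over small $\varepsilon$ and nearly optimal $\pi$. Let $f(y)=y(b-y)$. For any rate process with values in $[0,\delta]$ and the initial capital $\varepsilon$, It\^o's formula gives
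$$
f(\varepsilon)=\e\left[\int_0^S\ee^{-qt}\left(qf-af''-(\mu-\ell_t)f'\right)(U_t)\,\dd t\right]\leq C\,\e\left[\int_0^S\ee^{-qt}\dd t\right],
$$
where $C$ depends only on the parameters. The continuation of $\pi$ at $T$ pays at a rate of at least $\alpha M_T$. Apply~\eqref{eq:local} to it, and use $V(\varepsilon)\leq A(b)W'(0)\varepsilon$. We find a constant $\eta_1>0$ such that
$$
1-\tilde v/V(\varepsilon)\geq\eta_1M_T\qquad\text{whenever $\varepsilon\leq b/2$}.
$$

It remains to bound $\e[\ee^{-qT}M_T]$ from below. Suppose that $v_\pi(x)\geq3V(x)/4$ and $V(\varepsilon)\leq V(x)/4$. Then $\e[\int_0^T\ee^{-qt}\ell_t\dd t]\geq V(x)/2$. Fix $t_0$ with $\delta\ee^{-qt_0}\leq qV(x)/4$. It follows that $\e[M_{T\wedge t_0}]\geq qV(x)/4$. By comparison with the uncontrolled process,
$$
\e\left[\ee^{-qT}\mid\mathcal F_{T\wedge t_0}\right]\geq\exp\left(-qt_0-rU_{T\wedge t_0}\right)\geq\Xi:=\exp\Big(-qt_0-rx-r\sup_{t\leq t_0}X_t\Big).
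$$
The random variable $\Xi$ is positive and depends on neither $\pi$ nor $\varepsilon$. Since $M\leq\delta$, for every $z>0$,
$$
\e\left[\ee^{-qT}M_T\right]\geq\e\left[\Xi\,M_{T\wedge t_0}\right]\geq z\left(qV(x)/4-\delta\,\p(\Xi<z)\right),
$$
and the right-hand side is positive for small $z$. Taking limits in~\eqref{eq:lower} as before, we get $\rlo(x)>\rho^\ast(x)$. \qed

\section{Constant bounds that increase the risk and proof of Theorem~\ref{T:sharp}}\label{S:sharp}

In this section, $\Lambda$ is the jump rate of $J$.

\subsection{Upward jumps}

Call the Brownian model with $\mu=\sigma=q=1$ and constant bound $\delta=1$ the reference model. By Theorem~\ref{T:binding}(ii), there exists $x_0>0$ such that, in this model,
$$
\rho_1:=\rlo(x_0)=\rho^\ast(x_0)>\ee^{-rx_0}=:\rho_0 .
$$
Now take $\mu=\delta=\varepsilon q$, $\sigma=\varepsilon\sqrt q$ and $x=\varepsilon x_0$. Measure time in units of $1/q$ and money in units of $\varepsilon$. We obtain the reference model, started from $x_0$, plus jumps occurring at rate $\lambda=\Lambda/q$. The upward jumps bring a mean income $m$ per unit of time, which is a positive multiple of $1/(q\varepsilon)$. So we can make $\lambda$ small and $m$ large.

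Let $\zeta$ be the first jump time, so that $\e[\ee^{-\zeta}]\leq\lambda$. Before $\zeta$, a strategy $\pi$ that respects the bound coincides with such a strategy $\pi^0$ of the reference model. Their values differ by at most $\lambda$, and so do their discounted ruin probabilities. Conversely, any strategy of the reference model can be followed until $\zeta$. Hence, if $\pi$ is within $\lambda$ of the optimal value, then $\pi^0$ is within $3\lambda$ of the optimal value in the reference model. It follows that
$$
\rlo(x_0)\geq\rho_1-o(1)\qquad\text{as $\lambda\to0$, uniformly in $m$}.
$$

In the free regime, $L_{t\wedge\tau}$ is at most $x_0+\sup_{s\leq t}(s+B_s)$ plus the sum of the upward jumps up to $t\wedge\tau$. By the compensation formula, every strategy satisfies
$$
v_\pi(x_0)\leq C+m\left(1-\rho_\pi(x_0)\right),
$$
with $C$ independent of $\lambda$ and $m$. Paying out each upward jump at once, and nothing else, has value at least $m(1-\rho_0-\lambda)$. Therefore $\rfree(x_0)\leq\rho_0+\lambda+C/m$. This is less than $\rlo(x_0)$ if $\lambda$ is small and $m$ is large, which proves the theorem in case (a).

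\subsection{Claim densities that are not log-convex}

Let $n$ be the L\'evy density of the claims and $\tail(y)=\int_y^\infty n(z)\dd z$. In cases (b) and (c), there exists $y_0\geq0$ such that $n$ is strictly decreasing but not log-convex on $(y_0,\infty)$, and
\begin{equation}\label{eq:tangent}
\tail(y)\geq\tail(y_0)+(y_0-y)n(y_0),\qquad 0\leq y<y_0 .
\end{equation}
Indeed, take $y_0=0$ in case (b). In case (c), if $n$ decreases on $[y_1,\infty)$, take $y_0>y_1$ so large that $\tail(y_0)+y_0n(y_0)\leq\tail(y_1)$.

Let $\ex$ be an independent standard exponential random variable. By Lemma~\ref{L:jensen} in Appendix~\ref{A:jensen}, there exist $c>b>y_0$ and $h>0$ such that
\begin{equation}\label{eq:bch}
\e[n(b+h\ex)]=n(c)\qquad\text{and}\qquad\e[\tail(b+h\ex)]>\tail(c).
\end{equation}
Set $\vartheta=1/n(c)$ and $G(y)=\vartheta\tail(y)+y$. This function decreases strictly on $[y_0,c]$ and increases strictly afterwards. By~\eqref{eq:tangent}, $G\geq G(y_0)$ on $[0,y_0]$. So $c$ is the unique minimizer of $G$, and $G>G(b)$ on $[0,b)$. We take
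$$
x=0,\qquad\sigma=0,\qquad\mu=\vartheta q^2,\qquad\delta=\mu-hq,
$$
and let $q\to\infty$.

For a strategy $\pi$, define the measure $m_\pi(\dd y)=\p(U_{\ex/q}\in\dd y,\,\ex/q<\tau)$, whose mass is $1-\rho_\pi(0)$. The compensation formula gives
\begin{equation}\label{eq:compensation}
q\rho_\pi(0)\geq\int\tail\,\dd m_\pi,
\end{equation}
with equality if ruin can only be caused by a claim. Let $I(y)=\int(y\wedge z)n(z)\dd z\leq\Lambda y$. Applying It\^o's formula to $\ee^{-qt}U_t^+$ up to ruin, we find that
\begin{equation}\label{eq:cost}
\mathcal C_\pi:=\frac\mu q-v_\pi(0)=\vartheta q\rho_\pi(0)+\int\left(y+\frac{I(y)}q\right)m_\pi(\dd y)\geq\int G\,\dd m_\pi .
\end{equation}

Consider the strategy that pays nothing below $b$ and pays at rate $\delta$ from $b$ upward. It satisfies $U_{\ex/q}\leq b+h\ex$. With probability tending to one, no claim occurs before $\ex/q$ and $U_{\ex/q}=b+h\ex-hb/(\vartheta q)$. So $\mathcal C_\pi\to\e[G(b+h\ex)]$ for this strategy. In the same way, $\mathcal C_\pi\to G(c)$ for the barrier strategy at $c$.

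Now, in either regime, choose for each $q$ a strategy $\pi_q$ within $1/q$ of the optimal value. By~\eqref{eq:cost}, the measures $m_{\pi_q}$ are tight and their masses tend to one. Let $m$ be any limit point as $q\to\infty$.

In the free regime, $\int G\,\dd m\leq\limsup\mathcal C_{\pi_q}\leq G(c)$, so $m$ is the point mass at $c$. Then $\liminf\int y\,m_{\pi_q}(\dd y)\geq c$, and~\eqref{eq:cost} yields
\begin{equation}\label{eq:freelimit}
\limsup_{q\to\infty}q\,\rfree(0)\leq\tail(c).
\end{equation}

Under the bound $\delta$, we have $\int G\,\dd m\leq\e[G(b+h\ex)]$. Let $f$ vanish on $(-\infty,0]$ and have a continuous, nonnegative and compactly supported derivative on $[0,\infty)$. Between claims, the surplus increases at a rate of at least $hq$. So It\^o's formula for $\ee^{-qt}f(U_t)$ gives
$$
h\int f'\,\dd m_{\pi_q}\leq\int f\,\dd m_{\pi_q}+\Lambda\|f\|_\infty/q .
$$
In the limit, this means that
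\begin{equation}\label{eq:hazard}
h\,m(\dd y)\leq\overline m(y)\,\dd y,\qquad\text{where }\overline m(y)=m(y,\infty).
\end{equation}
Define $j(y)=\e[G((y\vee b)+h\ex)]$. For $y\geq b$, an integration by parts gives
$$
j(y)-G(y)=h\,\e[G'(y+h\ex)]=h\left(1-\vartheta\,\e[n(y+h\ex)]\right),
$$
which is zero at $b$ and positive afterwards. On $[0,b)$, we have $j=G(b)<G$. Thus $hj'=(j-G)^+$ everywhere, and
$$
0\geq\int G\,\dd m-j(0)=\int(G-j)^+\dd m+\int j'(y)\left(\overline m(y)\dd y-h\,m(\dd y)\right).
$$
Both terms on the right are nonnegative, so they vanish. Hence $m$ gives no mass to $[0,b]$, and~\eqref{eq:hazard} is an equality on $(b,\infty)$. In other words, $m$ is the law of $b+h\ex$. By~\eqref{eq:compensation},
$$
\liminf_{q\to\infty}q\,\rlo(0)\geq\e[\tail(b+h\ex)].
$$
In view of~\eqref{eq:bch} and~\eqref{eq:freelimit}, we have $\rlo(0)>\rfree(0)$ for all large $q$. This completes the proof of Theorem~\ref{T:sharp}. \qed

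\section{Discussion}\label{S:discussion}

The proofs share one interpretation. An extra unit of capital is valuable at least because it may rescue the company at ruin, and the value of a rescue depends on the state in which the company finds itself. Under a flexible regime, a rescued company is as good as new. Optimality then limits the probability of a narrow failure (Lemma~\ref{L:comparison}), and log-convexity turns this into a limit on all failures (Proposition~\ref{P:convex}). Under a binding regime, a rescued company still carries its promises. It is worth less, and its owners accept more risk.

This separates the usual ways of making dividends regular. Take the Brownian model of \cite{RS} with $\mu>0$, and let $K>0$, $\delta>q\sigma^2/(2\mu)$ and $\alpha\in(0,1]$. For all small $x>0$, optimal strategies satisfy
$$
\rho_{\text{linear bound}}(x)<\rho^\ast(x)=\rho_{\text{constant bound}}(x)<\rho_{\text{drawdown}}(x).
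$$
So, for a company with little capital, the linear bound is the only one of these three devices that improves on the unrestricted optimum in terms of discounted ruin probability.

Finally, let us state what we have not proved. All our comparisons are made at the shareholders' discount rate $q$, and they do not order the ruin times stochastically. Theorem~\ref{T:flexible}(i) stops at $c^\ast$, because a lump sum can take a richer company to a level below $c^\ast$. The necessity of (LC) is established only for the jump parts in Theorem~\ref{T:sharp}. The effect of binding regimes in models with jumps is left open.

\appendix

\section{Approximation by smooth Cram\'er--Lundberg processes}\label{A:approx}

Assume (LC), with $n=0$ if $\nu=0$, and write
$$
\psi(\lambda)=\mu\lambda+\frac{\sigma^2\lambda^2}2+\int_0^\infty\left(\ee^{-\lambda y}-1+\lambda y\ind_{\{y\leq1\}}\right)n(y)\dd y .
$$
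Being log-convex and integrable at infinity, $n$ is nonincreasing. Let $\phi_j$ be a smooth probability density supported in $[1/j,2/j]$, and set
$$
n_j(y)=\int n(y+s)\phi_j(s)\dd s+\frac{\sigma^2}2j^3\ee^{-jy}+\frac{\ee^{-y}+\ee^{-2y}}j,\qquad p_j=\mu+\int_0^1y\,n_j(y)\dd y .
$$
The function $n_j$ is positive, integrable and smooth on $[0,\infty)$. For each of its three terms $f$, the matrix $\left(\begin{smallmatrix}f&f'\\f'&f''\end{smallmatrix}\right)$ is positive semidefinite, and for the last one it is positive definite. Hence $(\log n_j)''>0$.

Let $\psi_j$ be the Laplace exponent of the process with premium rate $p_j$ and L\'evy density $n_j$. Then $\psi_j\to\psi$ pointwise: the first term of $n_j$ is handled by dominated convergence, the second contributes $\sigma^2\lambda^2/2$ in the limit, and the third contributes nothing. Since $\psi(\lambda)>q$ for large $\lambda$, we have $p_j>0$ for large $j$, and Lemma~\ref{L:smooth} applies.

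By the continuity theorem for Laplace transforms, the scale functions satisfy $W_j\to W$ on $(0,\infty)$. By Lemma~\ref{L:smooth}, each $W_j'$ is positive and log-convex, hence convex. At the centre of an interval, a convex function is at most its average over the interval. So the functions $W_j'$ are locally uniformly bounded on $(0,\infty)$, and therefore locally equicontinuous. Their only possible limit is $W'$. Thus $W'$ is convex and $W_j'\to W'$ locally uniformly. By convexity, $W_j''\to W''$ at every point where $W'$ is differentiable, and at those points $(\beta_j,R_j)\to(\beta,R)$.

\section{A converse to Jensen's inequality}\label{A:jensen}

\begin{lemma}\label{L:jensen}
Let $n$ be continuous, integrable and strictly decreasing on $(y_0,\infty)$, but not log-convex there. Then~\eqref{eq:bch} holds for some $c>b>y_0$ and $h>0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the inverse of $n$, defined on $(0,n(y_0+))$, and let $\Psi=\tail\circ\varphi$. This function is bounded and continuous, and $\dd\Psi(r)=-r\,\dd\varphi(r)$. If $\Psi$ were concave, then $r\varphi'(r)=-\Psi'(r)$ would be nondecreasing. The decreasing function $s\mapsto\varphi(\ee^s)$ would be convex, and so would its inverse $\log n$. Therefore $\Psi$ is not concave.

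Choose $r_1<r_2$ such that $\Psi$ lies somewhere strictly below its chord over $[r_1,r_2]$. Let $r_0\in(r_1,r_2)$ be the smallest point at which $\Psi$ minus this chord attains its minimum over $[r_1,r_2]$. Subtracting an affine function from $\Psi$, we obtain a continuous function $\Theta$, bounded on $(0,r_2]$, such that
$$
\Theta(r_0)=0,\qquad\Theta\geq0\text{ on }[r_1,r_2],\qquad\Theta>0\text{ on }[r_1,r_0).
$$
Set $c=\varphi(r_0)$ and $z_i=\varphi(r_i)$, so that $y_0<z_2<c<z_1$.

For small $h$, we have $\e[n(z_2+h\ex)]>r_0>\e[n(c+h\ex)]$. So there exists $b\in(z_2,c)$ such that $Y=b+h\ex$ satisfies $\e[n(Y)]=r_0=n(c)$. Let $z=(c+z_1)/2$, and let $\eta>0$ be the minimum of $\Theta\circ n$ on $[z,z_1]$. Then
$$
\e[\tail(Y)]-\tail(c)=\e\left[\Theta(n(Y))\right]\geq\eta\,\p(z\leq Y\leq z_1)-\sup_{(0,r_2]}|\Theta|\;\p(Y>z_1).
$$
Since $\p(Y>z_1)/\p(Y\geq z)=\ee^{-(z_1-z)/h}$, the right-hand side is positive when $h$ is small enough.
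\end{proof}

\end{document}
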